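# A Short Proof for Non-monotone DR-Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of maximizing a non-negative DR-submodular function over a box in the integer lattice. Soma and Yoshida obtained a $\frac{1}{2+\epsilon}$-approximation in time roughly $O(\frac{n}{\epsilon}\log^2 B)$, where $n$ is the dimension and $B$ is the longest side of the box. We give a short, self-contained proof of their theorem in its stronger known form, with ratio $\frac12$ and $O(n\log B)$ oracle calls. The proof has one lemma. Its idea is that a box is covered by two halves that are translates of each other, so two marginal gains bound the difference between the maxima over the halves. The same lemma gives a $(\frac12-\epsilon)$-approximation with $O(n\log\frac1\epsilon)$ oracle calls, independently of $B$.

## 1 Introduction

Submodularity expresses the principle that an item is worth less to someone who already has more. For non-negative submodular set functions, the randomized *double greedy* algorithm of Buchbinder et al. (2015) attains half of the maximum in expectation. No better constant is possible with polynomially many queries (Feige, Mirrokni, and Vondrák 2011).

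When an item can be taken many times, as in budget allocation, sets are replaced by integer vectors. Let $E$ be a finite set, and let $\chi_e$ be the unit vector of $e\in E$. A function $f:\mathbb Z_+^E\to\mathbb R$ is *DR-submodular* if

$$f(x+\chi_e)-f(x)\ \ge\ f(y+\chi_e)-f(y)\qquad\text{for all } x\le y \text{ and } e\in E.$$

Given an evaluation oracle for a non-negative DR-submodular $f$ and a nonzero vector $\mathbf B\in\mathbb Z_+^E$, we study the problem

$$\text{maximize } f(x)\quad\text{subject to}\quad \mathbf 0\le x\le \mathbf B. \tag{1}$$

The main theorem of Soma and Yoshida (2017; Theorems 5 and 7 of the full version) gives, for each constant $\epsilon>0$, a randomized $\frac1{2+\epsilon}$-approximation for (1) in time

$$\widetilde O\Bigl(\frac{|E|}{\epsilon}\,\log\frac{\Delta}{\delta}\,\log B\,(\theta+\log B)\Bigr).$$

Here $B=\|\mathbf B\|_\infty$, $\theta\ge1$ is the cost of an oracle call, $\Delta$ is the largest value of $f$, and $\delta$ is its smallest positive marginal gain. As usual, logarithmic factors in running times count as at least one.

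### 1.1 Our contributions

We give a direct proof that (1) has a randomized $\frac12$-approximation in time $O(|E|\log B\cdot\theta)$ (Theorem 2). Both the ratio and the time are at least as good as those above, so the theorem of Soma and Yoshida follows in full. The proof uses only the definition of DR-submodularity. In particular, it does not assume the double greedy theorem, which is the special case $\mathbf B=(1,\dots,1)$.

The contribution is the proof. The ratio and running time were already obtained by Ene and Nguyen (2016), and our algorithm is a pared-down version of that of Gu et al. (2022).

As a by-product, we show that stopping the algorithm early gives ratio $\frac12-\epsilon$ with $O(|E|\log\frac1\epsilon)$ oracle calls (Theorem 4). We have not seen this bound stated before.

### Comparing two halves of a box

Double greedy shrinks a box with corners $x\le y$ to a point. Its standard analysis fixes an optimum $o$ and follows the projection $(o\vee x)\wedge y$ of $o$ onto the box. This works well for unit steps, but there are $\|\mathbf B\|_1$ of them. A long step may move the projection by only part of its length, and the algorithm has not queried the marginal gain of such a partial move. The earlier proofs for (1) deal with this by simulating unit steps, by changing the ground set, or by distinguishing cases.

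We follow the *maximum value of $f$ over the current box* instead. One half of the box retains this value. Translation by one full step maps the lower half bijectively onto the upper half, so the queried marginal gains bound how much worse the other half can be. Partial moves never arise, and no optimal solution has to be carried from one iteration to the next.

**Notations.** We write $[x,y]=\{z\in\mathbb Z^E: x\le z\le y\}$ and $f(v\mid z)=f(z+v)-f(z)$. The optimal value of (1) is $\mathrm{OPT}$, and $\vee,\wedge$ denote coordinate-wise maximum and minimum. Adding a vector $v\in\mathbb Z_+^E$ one unit at a time and summing the defining inequalities gives

$$f(v\mid z)\ \ge\ f(v\mid z')\qquad\text{whenever } \mathbf 0\le z\le z'. \tag{2}$$

Like Soma and Yoshida, we charge constant time for an arithmetic operation and for a uniform sample from the unit interval.

## 2 Related work

Soma and Yoshida (2017) simulate double greedy with unit steps. They approximate the marginal gains by step functions and redo the double greedy analysis with errors. They then speed up the resulting random walk by binomial and geometric sampling, controlling its failure probability by Chernoff bounds.

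The simplest earlier proof we know is that of Ene and Nguyen (2016). It has three parts:

1. An argument on binary expansions writes $\mathbf B(e)$ as a sum of logarithmically many integers whose subset sums include all of $0,\dots,\mathbf B(e)$.
2. The set function induced on these summands is shown to be submodular.
3. The theorem of Buchbinder et al. (2015) is applied to that function. This part contains the whole analysis of the projected optimum.

Lemma 1 below replaces the third part, is no longer than that analysis, and makes the first two parts unnecessary. Our step lengths do form a decomposition of the kind in part 1, but the proof does not need this fact.

Gu et al. (2022) halve the gap $y(e)-x(e)$ directly, as we do. Their algorithm also performs two binary searches and a final adjustment for each coordinate. Their analysis follows the projected optimum through three cases for the signs of the marginal gains, with subcases for the position of the optimum.

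The choice of probabilities, the weights $1,1,2$ in our potential, and the final use of $\alpha^2+\beta^2\ge2\alpha\beta$ all come from Buchbinder et al. (2015). Ene, Nguyen, and Vladu (2018) state the corresponding invariant explicitly, with the projected optimum where we use the maximum. For set functions, a recent alternative analysis integrates the multilinear extension along three line segments (Ene and Nguyen 2026).

For continuous DR-submodular functions, Niazadeh, Roughgarden, and Wang (2018) and Buchbinder and Feldman (2024) give variants of double greedy with $O(n\log\frac n\epsilon)$ queries. Theorem 4 borrows the idea of starting away from the boundary from Ene, Nguyen, and Vladu (2018) and Chen, Feldman, and Karbasi (2019).

## 3 Algorithms

Section 3.1 contains the entire proof of the main theorem. Section 3.2 treats early stopping.

### 3.1 Polynomial-time algorithm

Each iteration of Algorithm 1 keeps either the upper or the lower half of the current box.

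> **Algorithm 1** (Halving double greedy)
>
> **Input:** $f:\mathbb Z_+^E\to\mathbb R_+$ and $\mathbf B\in\mathbb Z_+^E$.
> **Assumption:** $f$ is DR-submodular.
>
> 1. Set $x\leftarrow\mathbf 0$ and $y\leftarrow\mathbf B$.
> 2. For each $e\in E$, repeat the following *iteration* while $x(e)<y(e)$:
>    - Set $d\leftarrow\lceil (y(e)-x(e))/2\rceil$ and $v\leftarrow d\chi_e$.
>    - Set $\alpha\leftarrow\max\{f(v\mid x),0\}$ and $\beta\leftarrow\max\{f(-v\mid y),0\}$.
>    - With probability $\frac{\alpha}{\alpha+\beta}$ (read as $1$ when $\alpha=\beta=0$), set $x\leftarrow x+v$. Otherwise set $y\leftarrow y-v$.
> 3. Return $x$.

For the analysis, define the potential

$$\Phi(x,y)=f(x)+f(y)+2\max_{z\in[x,y]}f(z).$$

**Lemma 1.** *Conditioned on the state at the start of an iteration, the expected change of $\Phi$ in that iteration is non-negative.*

*Proof.* Put $a=f(v\mid x)$ and $b=f(-v\mid y)=-f(v\mid y-v)$. The next box is one of

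$$L=[x,\,y-v]\qquad\text{and}\qquad U=[x+v,\,y]=L+v.$$

Both are nonempty since $d\le y(e)-x(e)$, and their union is $[x,y]$ since $2d\le y(e)-x(e)+1$. Hence the maxima $M$, $M_L$, $M_U$ of $f$ over $[x,y]$, $L$, $U$ satisfy $M=\max\{M_L,M_U\}$.

Every $z\in L$ lies between $x$ and $y-v$, so (2) gives $f(z)-b\le f(z+v)\le f(z)+a$. Taking maxima over $z\in L$, we obtain

$$M_L-b\ \le\ M_U\ \le\ M_L+a. \tag{3}$$

Thus $M-M_U\le\beta$ and $M-M_L\le\alpha$, and at least one of these two differences is zero.

If $\alpha=\beta=0$, then (3) forces $a=b=0$ and $M_L=M_U=M$, so $\Phi$ does not change. Otherwise, using $\alpha a=\alpha^2$ and $\beta b=\beta^2$, the expected change of $\Phi$ is

$$\frac{\alpha\bigl(a-2(M-M_U)\bigr)+\beta\bigl(b-2(M-M_L)\bigr)}{\alpha+\beta}\ \ge\ \frac{\alpha^2+\beta^2-2\alpha\beta}{\alpha+\beta}\ \ge\ 0.\qquad\square$$

**Theorem 2.** *Algorithm 1 runs in time $O(|E|\log B\cdot\theta)$ and returns $x\in[\mathbf 0,\mathbf B]$ with*

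$$\mathbf E[f(x)]\ \ge\ \frac{\mathrm{OPT}}2+\frac{f(\mathbf 0)+f(\mathbf B)}4\ \ge\ \frac{\mathrm{OPT}}2. \tag{4}$$

*Proof.* An iteration takes $O(\theta)$ time and replaces the gap $g=y(e)-x(e)$ by $\lfloor g/2\rfloor$. Coordinate $e$ therefore takes exactly $\lceil\log_2(\mathbf B(e)+1)\rceil$ iterations on every run, which gives the time bound.

The boxes are nested, and the last one is the single point $x=y$, where $\Phi=4f(x)$. Summing Lemma 1 over the iterations gives

$$4\,\mathbf E[f(x)]\ \ge\ \Phi(\mathbf 0,\mathbf B)=f(\mathbf 0)+f(\mathbf B)+2\,\mathrm{OPT}.\qquad\square$$

**Remark 3.** Non-negativity is used only in the second inequality of (4). For a real-valued DR-submodular $f$ and $c=\min\{f(\mathbf 0),f(\mathbf B)\}$, the first inequality gives $\mathbf E[f(x)-c]\ge\frac12(\mathrm{OPT}-c)$. This recovers the extension in Remark 6 of Soma and Yoshida (2017).

### 3.2 Algorithm with a number of oracle calls independent of $B$

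Let $0<\epsilon<\frac12$, put $m=\lceil1/\epsilon\rceil$, and define $u\in\mathbb Z_+^E$ by $u(e)=\lfloor \mathbf B(e)/m\rfloor$. We modify Algorithm 1 in two ways. It starts from $x=u$, and it performs at most $\lceil2\log_2m\rceil$ iterations for each coordinate. Lemma 1 still applies, since its proof is valid for any box.

**Theorem 4.** *The modified algorithm is a $(\frac12-\epsilon)$-approximation algorithm for (1) and makes $O(|E|\log\frac1\epsilon)$ oracle calls.*

*Proof.* The bound on oracle calls is immediate. Put $\rho=1-\frac1m$. Suppose that $z$ and $z+mw$ lie in $[\mathbf 0,\mathbf B]$, where $w$ is an integer vector with $w\ge\mathbf 0$ or $w\le\mathbf 0$. By (2), the sequence $f(z+jw)$, $j=0,\dots,m$, is concave (for $w\le\mathbf 0$, read it backwards). Its last term is non-negative, so

$$f(z+w)\ \ge\ \rho f(z). \tag{5}$$

We first bound the initial potential. Let $o$ be an optimal solution, and let $w=(o\vee u)-o\ge\mathbf 0$. Whenever $w(e)>0$, we have $o(e)+mw(e)\le mu(e)\le\mathbf B(e)$. So (5) applies with $z=o$, and

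$$\Phi(u,\mathbf B)\ \ge\ 2f(o\vee u)\ \ge\ 2\rho\,\mathrm{OPT}.$$

Now let $[x,y]$ be the final box. Each gap $y(e)-x(e)$ is at most $\mathbf B(e)/m^2$, so integrality gives $m(y-x)\le u\le x$. For any $z\in[x,y]$, it follows that $z+m(x-z)\ge x-m(y-x)\ge\mathbf 0$. Applying (5) with $w=x-z$ gives $f(x)\ge\rho f(z)$. Hence $4f(x)\ge\rho\,\Phi(x,y)$.

By Lemma 1,

$$\mathbf E[f(x)]\ \ge\ \frac\rho4\,\Phi(u,\mathbf B)\ \ge\ \frac{\rho^2}2\,\mathrm{OPT}\ \ge\ \Bigl(\frac12-\epsilon\Bigr)\mathrm{OPT}.\qquad\square$$

## 4 Conclusions

We proved the tight $\frac12$-approximation for DR-submodular maximization over an integer box by comparing the maxima over two translated halves. With this comparison, a step across half of the box is as easy to analyze as a unit step, and the lattice theorem takes no more work than its special case for set functions.

A question we leave open is whether the factor $\log\frac1\epsilon$ in Theorem 4 is necessary, or whether $O(|E|)$ oracle calls suffice for ratio $\frac12$ on every box.
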